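# Semi-Decentralized Federated Edge Learning with the Fastest Time-Varying Mixing on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-decentralized federated edge learning (SD-FEEL), edge servers reconcile their models by gossip over a given network. The fastest fixed mixing matrix has long been known to solve a semidefinite program. Asynchronous and staleness-aware schemes, however, change the matrix in every round, and designing such a sequence is a nonconvex problem. We determine its optimal value on every connected network, up to universal constants. The least number of rounds in which nonnegative doubly stochastic matrices can halve the model disagreement is $\Theta(\Lambda)$. Here $\Lambda$ is obtained from the program for fixed matrices by imposing its link constraints along all paths, and it equals the congestion of an optimal expander flow. The lower bound covers random, asymmetric, and model-dependent schedules. It is attained by a deterministic periodic schedule in which each server stores one model and contacts at most one neighbor per round. The gain over a fixed symmetric matrix is at most quadratic, and it is quadratic on rings and grids. We also show that discounting stale neighbors cannot deliver this gain, extend the characterization to unequal communication rates, and determine the best training rate of SD-FEEL over all mixing schedules.

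## I. Introduction

A single edge server reaches only a limited number of client nodes. Sun *et al.* [1] therefore studied semi-decentralized federated edge learning (SD-FEEL), in which several servers aggregate their own clients and then gossip with one another. As in decentralized stochastic gradient descent (SGD) in general [2], convergence depends on how quickly products of the mixing matrices approach exact averaging.

The network among the servers is usually given, but the matrices can be designed. Two designs appear in [1]. One repeats a fixed matrix several times. The other changes the matrix at every aggregation according to the staleness of the models. The guarantee for the second design is expressed through the norms of the matrix products, and it leaves open how small these norms can be made.

This leads to a basic question: *on a given network, how fast is the best sequence of mixing matrices?* For a fixed symmetric matrix the problem is convex, and it was solved in [3]. To our knowledge, its value for sequences has not been determined on general networks. We determine it up to universal constants. The optimal schedules spend most of their rounds swapping models and only a few rounds averaging them.

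### A. Related Works

Boyd, Diaconis, and Xiao [3] formulated the fastest fixed matrix as a semidefinite program (SDP). Its dual was studied in [4] and related to vertex expansion in [5], [6]. Randomized gossip [7] and MATCHA [8] optimize the distribution of independently drawn matrices. Recent work refines the spectral analysis of a given topology [9] and proposes further freshness-based weights [10]. When links can be chosen freely, exponential graphs and their successors give very fast time-varying schedules [11]–[13]. These results do not identify the best schedule on a prescribed network.

The closest earlier results concern lifted Markov chains, which add auxiliary states to each vertex. Lifting gives a quadratic speedup on a path [14]. Chen, Lovász, and Pak [15] related the best lift to an all-pairs flow problem, which meets the conductance bound up to a logarithmic factor. Jung, Shah, and Shin [16] applied lifts to averaging and reduced their size using expanders. Conductance lower bounds also hold for general local processes that preserve the stationary distribution [17]. We use no auxiliary states and lose no logarithmic factor. Neither expansion nor all-pairs flow gives the correct order for our problem. Table I compares these approaches.

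**Table I. Designs of average-preserving gossip on $D$ servers**

| Design | Network | One model per server | Guarantee |
|---|---|---|---|
| Fastest fixed matrix [3] | Prescribed | Yes | Optimal among fixed symmetric matrices |
| Time-varying topologies [11]–[13] | Freely chosen | Yes | $\mathcal O(\log D)$ or $\mathcal O(1)$ rounds |
| Lifted chains [15], [16] | Prescribed | No | Conductance bound up to a logarithm |
| This paper | Prescribed | Yes | Optimal among all schedules up to a constant |

Our tools come from graph partitioning and routing. The program defining $\Lambda$ is a vertex-capacitated form of the expander flows of Arora, Rao, and Vazirani [18], and related programs appear in [19], [20]. Averaging along embedded matchings underlies the cut-matching game [21]. We adapt the halving argument of [22], [23] and the multiscale delays of Leighton, Maggs, and Rao [24], [25]. Routing by swaps on matchings was introduced in [26]. The new point is that expander flows both limit gossip and can be realized by it with only a constant loss, even with unbounded degrees and no spare storage.

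We consider nonnegative doubly stochastic matrices throughout, as in [2] and the asynchronous scheme of [1]. Methods outside this class, such as Chebyshev acceleration [27] and aggregation along a tree [5], [28], can be faster. Our lower bounds do not apply to them.

### B. Main Contributions

- We prove that the optimal consensus time on every connected network is $\Theta(\Lambda)$, where $\Lambda$ is the value of an explicit SDP (Theorem 1). Randomization, asymmetry, knowledge of the models, and simultaneous exchanges with many neighbors gain only a constant factor over deterministic pairwise schedules.
- We quantify the benefit of time variation. It is at most quadratic, and on planar networks the optimal time is of the order of the inverse vertex expansion (Corollaries 1 and 2).
- We show that the staleness-aware rule of [1] obeys the lower bound for fixed matrices, whichever discount function is used (Theorem 2). For models sent in fragments, we characterize the optimal latency under arbitrary server and link rates (Theorem 3).
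- We give matching bounds on the best training rate of SD-FEEL over all schedules when data heterogeneity is the main source of disagreement (Theorem 4).

### C. Organizations

Section II formulates the design problem, and Section III solves it. Section IV treats device heterogeneity, Section V analyzes training, and Section VI concludes. The routing argument is in the Appendix.

### D. Notations

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Every entry of $\mathbf J_n\in\mathbb R^{n\times n}$ equals $1/n$, and $\mathbf J\triangleq\mathbf J_D$. A path is simple and has at least one link. For a path $\pi$ with endpoints $u,v$, we put $\mathbf L_\pi\triangleq(\mathbf e_u-\mathbf e_v)(\mathbf e_u-\mathbf e_v)^{\rm T}$. A path *leaves* a set $S$ if exactly one of its endpoints lies in $S$. The constants in $\mathcal O$, $\Omega$, and $\Theta$ are universal.

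## II. System Model

### A. Semi-Decentralized FEEL System

A set $\mathcal D$ of $D\ge2$ edge servers forms a connected undirected graph $\mathcal G$. Server $d$ has neighbors $\mathcal N_d$ and serves $C/D$ of the $C$ client nodes. Client $i$ has a loss $F_i:\mathbb R^M\to\mathbb R$, and the objective is $F\triangleq\frac1C\sum_iF_i$.

A *mixing matrix* $\mathbf P=[p^{u,v}]$ is nonnegative and doubly stochastic, with $p^{u,v}=0$ whenever $u\neq v$ are not adjacent. A *schedule* is a sequence of mixing matrices. A mixing matrix is *pairwise* if it acts on a matching of $\mathcal G$, and each matched pair either swaps its two models or replaces both by their mean.

### B. Training Algorithm

All clients start from the same model $\mathbf w_0$. Training follows [1], with a general schedule.

*1) Local Model Update:* In every iteration, each client takes an SGD step with learning rate $\eta$.

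*2) Intra-cluster Model Aggregation:* After every $\tau_1$ iterations, each server averages the models of its clients.

*3) Inter-cluster Model Aggregation:* After every $\tau\triangleq\tau_1\tau_2$ iterations, the server models $\mathbf Y\in\mathbb R^{M\times D}$ are further replaced by $\mathbf Y\mathbf P_t$, where $\mathbf P_t$ is the next matrix of the schedule.

After an aggregation, the clients continue from the model of their server.

### C. Design Problem

The *optimal consensus time* of the network is
$$
\alpha^*\triangleq\min\Big\{\alpha:\ \|\mathbf P_1\cdots\mathbf P_\alpha-\mathbf J\|_{\rm op}\le\tfrac12\ \text{ for some mixing matrices }\mathbf P_1,\dots,\mathbf P_\alpha\Big\}. \tag{1}
$$
We compare it with the following program in vectors $\mathbf x_v\in\mathbb R^D$ and prices $q_v\ge0$:
$$
\begin{aligned}
\Lambda\triangleq\max\ &\sum_v\|\mathbf x_v\|^2\\
\text{s.t. }&\sum_v\mathbf x_v=\mathbf 0,\qquad\sum_vq_v=1,\\
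&\|\mathbf x_u-\mathbf x_v\|^2\le\sum_{d\in\pi}q_d\quad\text{for all }u,v\text{ and all paths }\pi\text{ from }u\text{ to }v.
\end{aligned} \tag{2}
$$
This is an SDP in the prices and the Gram matrix of $\mathbf X\triangleq[\mathbf x_v]$. Shortest-path computations separate its constraints, so its value can be approximated in polynomial time. Putting all the price on one server and using its centered indicator shows that $\Lambda\ge1-1/D\ge1/2$.

Let $\Lambda_1\ge\Lambda$ be the value of (2) when the last constraint is imposed only on single links.

## III. Theoretical Analysis

### A. Consensus Analysis

We use two standard results.

*Local lemma* [29]. Let finitely many events be determined by independent variables, and write $A\sim A'$ if two distinct events share a variable. If there are $x_A\in[0,1)$ with $\Pr(A)\le x_A\prod_{A'\sim A}(1-x_{A'})$ for all $A$, then some outcome avoids all the events. This holds in particular if each event has probability at most $p$ and at most $n$ neighbors, where $ep(n+1)\le1$.

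*Cheeger's inequality* [30]. Suppose a weighted multigraph on $\mathcal D$ has degrees at most $k$, and every $S$ with $|S|\le D/2$ has cut weight at least $\beta k|S|$. Then its Laplacian is at least $\frac12\beta^2k(\mathbf I-\mathbf J)$ in the semidefinite order.

We begin with the lower bound. For prices $q$ summing to one, define
$$
c_q(\mathbf P)\triangleq\sum_vq_v(1-p^{v,v})\le1.
$$

**Lemma 1.** *Let $(\mathbf X,q)$ be optimal in (2). For all mixing matrices $\mathbf P_1,\dots,\mathbf P_\alpha$,*
$$
\langle\mathbf X,\mathbf X\mathbf P_1\cdots\mathbf P_\alpha\rangle\ge\Lambda-\sum_{t=1}^\alpha c_q(\mathbf P_t)\ge\Lambda-\alpha. \tag{3}
$$

*Proof.* Let $V_0$ be a uniform server, and let $V_t$ be obtained from $V_{t-1}$ by the transition matrix $\mathbf P_t$. Each $V_t$ is uniform. If $V_0\ne V_\alpha$, the trajectory contains a path between them, and every server on that path is an endpoint of a move. Hence
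$$
\|\mathbf x_{V_0}-\mathbf x_{V_\alpha}\|^2\le\sum_{t=1}^\alpha(q_{V_{t-1}}+q_{V_t})\,\mathbb 1\{V_{t-1}\ne V_t\}.
$$
The left side has expectation $\frac2D(\Lambda-\langle\mathbf X,\mathbf X\mathbf P_1\cdots\mathbf P_\alpha\rangle)$. In step $t$, leaving $v$ and entering $v$ each have probability $(1-p_t^{v,v})/D$. The right side therefore has expectation $\frac2D\sum_tc_q(\mathbf P_t)$. ∎

The upper bound has four steps. We obtain a flow by duality, shorten its paths, thin it to an expander of constant degree, and simulate that expander by swaps.

**Lemma 2.** *There are path weights $f_\pi\ge0$ such that*
$$
\sum_{\pi\ni v}f_\pi\le\Lambda\quad\text{for all }v,\qquad\mathbf L\triangleq\sum_\pi f_\pi\mathbf L_\pi\succeq\mathbf I-\mathbf J. \tag{4}
$$
*Moreover, as in [3], [4], the largest spectral gap $1-\lambda_2(\mathbf P)$ of a symmetric mixing matrix is $1/\Lambda_1$.*

*Proof.* Let $f$ range over nonnegative weights with $\sum_{\pi\ni v}f_\pi\le1$ for all $v$. Let $\mathbf Z$ range over positive semidefinite matrices with $\mathbf Z\mathbf 1=\mathbf 0$ and unit trace. Both sets are compact and convex, so
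$$
\max_f\min_{\mathbf Z}\sum_\pi f_\pi\langle\mathbf Z,\mathbf L_\pi\rangle=\min_{\mathbf Z}\max_f\sum_\pi f_\pi\langle\mathbf Z,\mathbf L_\pi\rangle .
$$
On the left, the inner minimum is the least eigenvalue of $\sum_\pi f_\pi\mathbf L_\pi$ on $\mathbf 1^\perp$. On the right, write $\mathbf Z=\mathbf X^{\rm T}\mathbf X$. By linear programming duality, the inner maximum is the least total price for which $\mathbf X$ satisfies the path constraints of (2). By homogeneity, the common value is $1/\Lambda$. Multiplying an optimal $f$ by $\Lambda$ gives (4).

If only single links are allowed, the matrices $\mathbf I-\sum_\pi f_\pi\mathbf L_\pi$ are exactly the symmetric mixing matrices. The same argument then gives the last claim. ∎

Call a multiset of paths a *$(k,h,\beta)$-family* if:

- every path has at most $h$ servers;
- every server is an endpoint of at most $k$ paths and lies on at most $kh$ paths;
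- every $S$ with $|S|\le D/2$ is left by at least $\beta k|S|$ paths.

**Lemma 3.** *Let $h=\lceil\Lambda\rceil+1$. For all sufficiently large $N$, there is a $(6N,h,1/18)$-family.*

*Proof.* Take the weights in (4). Start one particle at every server and run it for one unit of continuous time. A particle at an endpoint of $\pi$ traverses $\pi$ at rate $f_\pi$. The generator is $-\mathbf L$, so each server holds one particle in expectation at all times.

Discard the particles that end where they started. Erase loops from the trajectories of the others, and weight each path by the expected number of particles that produce it. The total weight of paths with a given endpoint is at most $2$. Each original path $\pi$ is traversed $2f_\pi$ times in expectation, so the weight through any server is at most $2\Lambda$. For $|S|\le D/2$, the weight leaving $S$ is
$$
2\,\mathbf 1_S^{\rm T}(\mathbf I-e^{-\mathbf L})\mathbf 1_S\ge2(1-e^{-1})|S|\Big(1-\frac{|S|}D\Big)\ge\frac{|S|}2 .
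$$

Next, put $\ell=\lceil\Lambda\rceil$. Cut each path at the interior positions in a uniformly random residue class modulo $\ell$, and give the pieces their expected weights. Each piece has at most $h$ servers. An interior server is a cut point with probability $1/\ell$, so the endpoint weight at a server is now at most $2+4\Lambda/\ell\le6$. The weight through a server is at most $4\Lambda\le6h$. A path leaving $S$ has a piece leaving $S$, so the cut weights do not decrease.

Finally, multiply the weights by $N$ and round down. Rounding loses at most the number of paths in $\mathcal G$ from each cut. For large $N$, every $S$ with $|S|\le D/2$ is therefore left by at least $N|S|/3$ paths. ∎

**Lemma 4.** *There is a universal integer $k_0\ge5184$ such that, with $h=\lceil\Lambda\rceil+1$, a $(k,h,1/36)$-family exists for some $k\in(k_0/2,k_0]$.*

*Proof.* Consider a $(k,h,\beta)$-family with $k>k_0$ and $\beta\le1$. Let $\mathcal H$ be the multigraph that joins the endpoints of each path. Put $\epsilon=k^{-1/3}$, and keep each path independently with probability $1/2$.

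We monitor three kinds of collections, and assign each a size $s$:

- the paths with a given endpoint, with $s=1$;
- the paths through a given server, with $s=h$;
- the paths leaving a set $S$ that is connected in $\mathcal H$, with $s=|S|$.

A collection of size $s$ contains at most $ks$ paths. Its bad event is that the number kept exceeds its mean by more than $\epsilon ks$ in the first two cases, or falls below its mean by more than $\epsilon ks$ in the third. By Hoeffding's inequality, this has probability at most $\exp(-2k^{1/3}s)$.

Give such an event the value $x_A=\exp(-k^{1/3}s)$. A vertex of $\mathcal H$ lies in at most $(ek)^s$ connected sets of size $s$. Hence the values of all events involving a given path sum to at most
$$
2e^{-k^{1/3}}+he^{-k^{1/3}h}+2\sum_{s\ge1}\big(ek\,e^{-k^{1/3}}\big)^s\le\frac1k ,
$$
provided $k_0$ is large. The choice of $k_0$ does not depend on $h$. An event of size $s$ thus satisfies $\sum_{A'\sim A}x_{A'}\le s$, and
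$$
x_A\prod_{A'\sim A}(1-x_{A'})\ge e^{-k^{1/3}s-2s}\ge\Pr(A).
$$
By the local lemma, some outcome avoids all bad events.

The number of paths leaving $S$ is additive over the components of $\mathcal H[S]$. The kept paths therefore form a $(k',h,\beta')$-family with
$$
k'=\Big(\frac12+\epsilon\Big)k\in\Big(\frac k2,\frac{3k}4\Big],\qquad\beta'=\frac{\beta-2\epsilon}{1+2\epsilon}\ge\beta-4\epsilon .
$$
Start from Lemma 3 with $6N>k_0$, and repeat this step until $k\le k_0$. The values of $\epsilon$ sum to at most $k_0^{-1/3}\sum_{j\ge0}(3/4)^{j/3}\le11k_0^{-1/3}$. For large $k_0$, the total loss in $\beta$ is at most $1/36$. ∎

Two servers joined by a path of $\ell$ links can swap or average their models in $2\ell-1$ pairwise rounds. Carry the first model along $\ell-1$ links by swaps, operate on the last link, and undo the $\ell-1$ swaps. All other servers end with their original models. We call this a *remote operation*. The next lemma performs many of them at once.

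**Lemma 5.** *Let $\Pi$ be a set of paths whose endpoints are all distinct. Suppose each path has at most $h$ servers and each server lies on at most $h$ paths. Then $\mathbf I-\frac12\sum_{\pi\in\Pi}\mathbf L_\pi$ is a product of $\mathcal O(h)$ pairwise mixing matrices.*

*Proof.* See the Appendix. ∎

These lemmas yield the main result.

**Theorem 1.** *There is a universal constant $C_0$ such that, on every connected network,*
$$
\frac{\Lambda}{2}\le\alpha^*\le C_0\Lambda. \tag{5}
$$
*The upper bound is attained by deterministic pairwise matrices. For $M\ge D$, there is a single initial state $\mathbf Y$ whose disagreement $\|\mathbf Y(\mathbf I-\mathbf J)\|$ is not halved by any sequence of fewer than $\Lambda/2$ mixing matrices.*

*Proof.* The optimizer of (2) satisfies $\mathbf X\mathbf J=\mathbf 0$ and $\|\mathbf X\|^2=\Lambda$. By Lemma 1,
$$
\|\mathbf X\mathbf P_1\cdots\mathbf P_\alpha\|\ge(1-\alpha/\Lambda)\|\mathbf X\|.
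$$
This proves the lower bound and the last claim.

For the upper bound, take the family of Lemma 4. Since $k>2\cdot36^2$, Cheeger's inequality gives $\sum_\pi\mathbf L_\pi\succeq\mathbf I-\mathbf J$. Greedy coloring divides the family into $m=2k_0$ classes $\Pi_1,\dots,\Pi_m$, each with distinct endpoints. The matrix
$$
\mathbf A_j\triangleq\mathbf I-\tfrac12\sum_{\pi\in\Pi_j}\mathbf L_\pi
$$
is an orthogonal projection. By Lemma 5, applied with parameter $k_0(\lceil\Lambda\rceil+1)$, it is a product of $\mathcal O(\Lambda)$ pairwise matrices.

Let $\mathbf z_0$ be a row vector with zero sum, and put $\mathbf z_j=\mathbf z_{j-1}\mathbf A_j$. Then
$$
\delta\triangleq\|\mathbf z_0\|^2-\|\mathbf z_m\|^2=\sum_{j=1}^m\|\mathbf z_{j-1}-\mathbf z_j\|^2 .
$$
Because $\mathbf z_j$ lies in the range of $\mathbf A_j$, we have $\|\mathbf z_0(\mathbf I-\mathbf A_j)\|^2\le\|\mathbf z_0-\mathbf z_j\|^2\le m\delta$. Summing over $j$ gives
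$$
m^2\delta\ge\tfrac12\,\mathbf z_0\Big(\sum_\pi\mathbf L_\pi\Big)\mathbf z_0^{\rm T}\ge\tfrac12\|\mathbf z_0\|^2 .
$$
Thus $3m^2$ repetitions of $\mathbf A_1\cdots\mathbf A_m$ multiply the squared norm by at most $e^{-3/2}<1/4$. As $m$ is universal, they take $\mathcal O(\Lambda)$ rounds. ∎

### B. Discussions

By Lemma 2, the best fixed symmetric matrix needs $\Theta(\Lambda_1)$ rounds to halve the disagreement. For the upper bound, replace $\mathbf P$ by $(\mathbf I+\mathbf P)/2$. The benefit of time variation is therefore $\Theta(\Lambda_1/\Lambda)$.

**Corollary 1. (Gain over a fixed matrix)** *On every network, $\Lambda\le\Lambda_1\le32\Lambda^2$.*

*Proof.* Weight each link by the total weight of the paths in (4) that use it. The resulting graph has degrees at most $2\Lambda$, and its cuts are at least $|S|/2$ for $|S|\le D/2$. If $\mathbf L'$ is its Laplacian, then $\mathbf I-\mathbf L'/(2\Lambda)$ is a symmetric mixing matrix. Its gap is at least $1/(32\Lambda^2)$ by Cheeger's inequality. ∎

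Define the vertex expansion by $\phi\triangleq\min_{1\le|S|\le D/2}|\partial S|/|S|$, where $\partial S$ is the set of servers outside $S$ with a neighbor in $S$. Note that $\phi\le2$.

**Corollary 2. (Effect of bottlenecks)** *On every network, $1/(2\phi)\le\Lambda\le\mathcal O(\log D)/\phi$. On planar networks, $\alpha^*=\Theta(1/\phi)$.*

*Proof.* For the lower bound, use the centered indicator of $S$ with unit prices on $\partial S$, and normalize.

For the upper bound we follow [19]. Let $(\mathbf X,q)$ be optimal, and let $\rho$ be the shortest-path distance with link lengths $q_u+q_v$. By [31], there is a real function $g$, 1-Lipschitz for $\rho$, such that $\sum_{u,v}\rho(u,v)\le\chi\sum_{u,v}|g_u-g_v|$. Here $\chi=\mathcal O(\log D)$ in general and $\chi=\mathcal O(1)$ for planar graphs. Shift $g$ to have median zero. Then
$$
\Lambda=\frac1{2D}\sum_{u,v}\|\mathbf x_u-\mathbf x_v\|^2\le\frac1{2D}\sum_{u,v}\rho(u,v)\le\chi\sum_v|g_v| .
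$$
Put $S_s=\{g>s\}$ for $s>0$, $S_s=\{g<s\}$ for $s<0$, and $Z_s=\{v:|g_v-s|\le q_v\}$. Every link leaving $S_s$ has an endpoint in $Z_s$. Hence $\partial(S_s\setminus Z_s)\subseteq Z_s$, and $|S_s|\le(1+1/\phi)|Z_s|$. Integrating over $s$ gives $\sum_v|g_v|\le2(1+1/\phi)\le6/\phi$. ∎

**Table II. Orders of magnitude on typical networks**

| Network | Best fixed matrix, $\Lambda_1$ | Best schedule, $\Lambda$ | $1/\phi$ | Diameter |
|---|---|---|---|---|
| Ring | $D^2$ | $D$ | $D$ | $D$ |
| Square grid | $D$ | $\sqrt D$ | $\sqrt D$ | $\sqrt D$ |
| Star | $D$ | $D$ | $D$ | $1$ |
| Hypercube | $\log D$ | $\log D$ | $\sqrt{\log D}$ | $\log D$ |
| Bounded-degree expander | $1$ | $1$ | $1$ | $\log D$ |

**Remark 1. (Effect of the network)** The last two columns of Table II are classical. The first three values of $\Lambda$ follow from Corollary 2. On the ring and the grid, uniform prices with the circular and coordinate embeddings bound $\Lambda_1$ from below, and Corollary 1 matches these bounds. On the hypercube, $\mathbf x_v=(v-\frac12\mathbf 1)/\sqrt D$ gives $\Lambda\ge\frac14\log_2D$. Equal link weights give the remaining upper bounds.

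Thus none of $\Lambda_1$, $\sqrt{\Lambda_1}$, $1/\phi$, and the diameter has the order of $\alpha^*$ on all networks. Neither does all-pairs flow, whose congestion on a bounded-degree expander is $\Omega(\log D)$ when each server spreads one unit uniformly.

**Remark 2. (Richer schedules)** The hard state in Theorem 1 does not depend on the schedule. The lower bound therefore also holds for matrices chosen at random or after inspecting all the models. Furthermore, the bound $\Lambda-\alpha$ in Lemma 1 uses only that $V_t$ moves along links and remains uniform. It thus covers lifted chains started in stationarity as well.

## IV. Aggregation with Device Heterogeneity

### A. Staleness-Aware Aggregation

In the asynchronous protocol of [1], server $d$ triggers an aggregation at the positive multiples of its iteration time $T^{(d)}\in[T_{\min},T_{\max}]$. The applied mixing matrix uses only the links at $d$. Simultaneous triggers are processed in any fixed order.

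The staleness-aware rule of [1] is symmetric. Server $d$ gives weight $\psi(0)/\Psi$ to itself and $\psi(\delta_j)/\Psi$ to a neighbor $j$ of staleness $\delta_j\ge0$. The function $\psi\ge0$ is non-increasing, and $\Psi$ normalizes the weights. The next lemma shows that symmetric matrices can beat $\Lambda_1$ only if they have eigenvalues near $-1$, as swaps do.

**Lemma 6.** *Let $(\mathbf X,q)$ be optimal for $\Lambda_1$. Suppose the mixing matrices $\mathbf P_t$ are symmetric, $\mathbf I+\mathbf P_t\succeq\gamma\mathbf I$ with $\gamma>0$, and $\|\mathbf P_1\cdots\mathbf P_\alpha-\mathbf J\|_{\rm op}\le1/2$. Then*
$$
\alpha\ge\sum_{t=1}^\alpha c_q(\mathbf P_t)\ge\frac{\gamma\Lambda_1}4 .
$$

*Proof.* Put $\mathbf Y_0=\mathbf X$ and $\mathbf Y_t=\mathbf Y_{t-1}\mathbf P_t$. The link constraints give $\langle\mathbf X,\mathbf X(\mathbf I-\mathbf P_t)\rangle\le c_q(\mathbf P_t)$. Also $\mathbf I-\mathbf P_t^2\succeq\gamma(\mathbf I-\mathbf P_t)$. The Cauchy–Schwarz inequality for the form $\mathbf I-\mathbf P_t$ yields
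$$
\langle\mathbf X,\mathbf Y_{t-1}-\mathbf Y_t\rangle\le\sqrt{c_q(\mathbf P_t)\big(\|\mathbf Y_{t-1}\|^2-\|\mathbf Y_t\|^2\big)/\gamma}.
$$
The left sides sum to at least $\Lambda_1/2$. The right sides sum to at most $\big(\Lambda_1\sum_tc_q(\mathbf P_t)/\gamma\big)^{1/2}$. ∎

The *halving time* of a rule is the first time at which the product of the applied matrices is within $1/2$ of $\mathbf J$ in operator norm. Put $\nu\triangleq1+\max_d|\mathcal N_d|$.

**Theorem 2.** *Every rule has halving time at least $\Lambda T_{\min}/(2\nu)$, and some rule has halving time at most $C_0\Lambda T_{\max}$. For every non-increasing $\psi$, the staleness-aware rule has halving time at least $\Lambda_1T_{\min}/(4\nu)$.*

*Proof.* A trigger at $d$ has $c_q(\mathbf P)\le q_d+\sum_{j\in\mathcal N_d}q_j$. These costs sum to at most $\nu t/T_{\min}$ by time $t$, so Lemma 1 gives the first claim.

Every interval $(jT_{\max},(j+1)T_{\max}]$ contains a trigger of each server. A pairwise matrix can be executed in such an interval by letting one server of each pair act at its first trigger. All other triggers apply the identity. Theorem 1 gives the second claim.

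For the staleness-aware rule, let $p_j=\psi(\delta_j)/\Psi$ and $p_0=\psi(0)/\Psi$. The matrix $\mathbf I-\mathbf P$ is the sum of the outer products of the vectors $\sqrt{p_j}(\mathbf e_d-\mathbf e_j)$, $j\in\mathcal N_d$. Their Gram matrix is $[\sqrt{p_ip_j}]+{\rm diag}(p_j)$. Its norm is at most $(1-p_0)+\max_{j\in\mathcal N_d}p_j\le1$. Hence $\mathbf P\succeq0$, and Lemma 6 applies with $\gamma=1$. ∎

**Remark 3. (Rings)** On a ring, which is the default network in [1], every discount function needs time $\Omega(D^2T_{\min})$. A designed rule needs only $\mathcal O(DT_{\max})$ with the same triggers.

### B. Unequal Communication Rates

When models can be sent in fragments, arbitrary heterogeneity can be handled with small constants. Call servers and links *resources*, and let resource $r$ support $R_r>0$ full model exchanges per second. An *elementary step* applies $\mathbf I-p\mathbf L_e$, with $p\in[0,1]$, on one link $e$. It uses that link and its two endpoints.

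Consider a random finite sequence of elementary steps, chosen independently of the models. Let $\mathbf Q$ be its product, and let $N_r$ be the number of steps that use $r$. We define its *latency* as $\max_r\mathbb E[N_r]/R_r$. This is the limiting busy time of the most loaded resource when many equal fragments follow independent copies of the sequence. It counts transmission time only.

Let $t^*$ be the infimum of the latency subject to $\mathbb E\|\mathbf z\mathbf Q\|^2\le\frac14\|\mathbf z\|^2$ for all row vectors $\mathbf z$ with zero sum. Define $\Lambda_R$ as in (2), with a price on every resource and the normalization $\sum_rR_rq_r=1$. The price of a path is now the sum over its servers and links.

**Theorem 3.** *For every connected network and all rates, $\Lambda_R/2\le t^*\le12\Lambda_R$.*

*Proof.* Let $(\mathbf X,q)$ be optimal for $\Lambda_R$. In the proof of Lemma 1, charge $q_u+q_v+q_e$ for a move across $e=uv$. An elementary step causes a move with probability at most $2/D$. A feasible sequence of latency $t$ therefore satisfies
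$$
\frac{\Lambda_R}2\ge\mathbb E\langle\mathbf X,\mathbf X\mathbf Q\rangle\ge\Lambda_R-\sum_rq_r\mathbb E[N_r]\ge\Lambda_R-t .
$$

The proof of Lemma 2, with capacities $R_r$, gives weights satisfying $\sum_{\pi\ni r}f_\pi\le\Lambda_RR_r$ and $\mathbf L\succeq\mathbf I-\mathbf J$. Run independent Poisson clocks of rates $f_\pi$ for three units of auxiliary time. When the clock of $\pi$ rings, average its endpoints by a remote operation. The current vector satisfies
$$
\frac{d}{ds}\mathbb E\|\mathbf z_s\|^2=-\tfrac12\mathbb E[\mathbf z_s\mathbf L\mathbf z_s^{\rm T}]\le-\tfrac12\mathbb E\|\mathbf z_s\|^2 ,
$$
so the contraction factor is at most $e^{-3/2}<1/4$. A remote operation uses each resource on its path at most four times. Hence $\mathbb E[N_r]\le12\Lambda_RR_r$. ∎

## V. Convergence Analysis

We return to the algorithm of Section II-B and show that $\Lambda$ also governs its best training rate.

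**Assumption 1.** The initial gap satisfies $F(\mathbf w_0)-\inf F\le\Delta$, and the following hold.

- **(Smoothness)** Each $F_i$ is $L$-smooth.
- **(Gradient noise)** Given the past, the stochastic gradients of the clients are independent and unbiased, with variance at most $\sigma^2$.
- **(Data heterogeneity)** $\frac1C\sum_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\kappa^2$ for all $\mathbf w$.

The last condition is the mean-square version of the uniform bound in [1]. We measure the error at the models that the clients actually hold:
$$
\mathcal E\triangleq\frac1{KC}\sum_{k=0}^{K-1}\sum_i\mathbb E\|\nabla F(\mathbf w_k^{(i)})\|^2 .
$$
The upper bound follows the standard argument of [1], [2].

**Lemma 7.** *Repeat the schedule of Theorem 1 periodically. Let $N=\Theta(\tau\Lambda)$ be its period in iterations. If $\eta\le1/(17LN)$, then*
$$
\mathcal E=\mathcal O\Big(\frac\Delta{\eta K}+\frac{\eta L\sigma^2}C+\eta^2L^2(\tau\Lambda\sigma^2+\tau^2\Lambda^2\kappa^2)\Big). \tag{6}
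$$

*Proof.* Collect the client models in $\mathbf W_k$ and their stochastic gradients in $\mathbf G_k$. Then $\mathbf W_{k+1}=(\mathbf W_k-\eta\mathbf G_k)\mathbf T_k$, where $\mathbf T_k$ is $\mathbf I_C$, $\mathbf I_D\otimes\mathbf J_{C/D}$, or $\mathbf P_t\otimes\mathbf J_{C/D}$. Let $\mathbf u_k$ be the mean model. Put $\Xi_k=\frac1C\mathbb E\|\mathbf W_k(\mathbf I-\mathbf J_C)\|^2$, and let $\bar\Xi$ be its average over $k<K$. Smoothness gives
$$
\mathbb EF(\mathbf u_{k+1})\le\mathbb EF(\mathbf u_k)-\frac\eta2\mathbb E\|\nabla F(\mathbf u_k)\|^2+\frac{\eta L^2}2\Xi_k+\frac{\eta^2L\sigma^2}{2C}.
$$
Summing over $k$ and comparing each client model with $\mathbf u_k$, we obtain
$$
\mathcal E\le\frac{4\Delta}{\eta K}+\frac{2\eta L\sigma^2}C+4L^2\bar\Xi. \tag{7}
$$

To bound $\bar\Xi$, write
$$
\mathbf W_k(\mathbf I-\mathbf J_C)=-\eta\sum_{s<k}\mathbf G_s(\mathbf I-\mathbf J_C)(\mathbf T_s\cdots\mathbf T_{k-1}-\mathbf J_C).
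$$
The last factor has operator norm at most $\rho_{k-s}\triangleq4\cdot2^{-(k-s)/N}$. We have $\sum_{j\ge1}\rho_j\le6N$ and $\sum_{j\ge1}\rho_j^2\le12N$. The noise terms at different times are orthogonal in expectation. The centered matrix of exact gradients at time $s$ has expected squared norm at most $2C(\kappa^2+L^2\Xi_s)$. The Cauchy–Schwarz inequality therefore gives
$$
\bar\Xi\le24\eta^2N\sigma^2+144\eta^2N^2(\kappa^2+L^2\bar\Xi).
$$
Since $144\eta^2N^2L^2\le1/2$, rearranging and using (7) proves (6). ∎

**Lemma 8.** *Let $\Lambda\ge2$, $K\ge\tau\Lambda$, and $0<\eta\le1/L$. There is a problem in dimension $D+2$, satisfying Assumption 1, on which every schedule has the following error. If $\eta LK<1$, then $\mathcal E\ge L\Delta/4$. Otherwise,*
$$
\mathcal E\ge\frac\Delta{4\eta K}+\frac{\eta L\sigma^2}{12C}+\frac{\kappa^2}{128}\min\Big\{1,\frac{\eta L\tau\Lambda}4\Big\}^2. \tag{8}
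$$

*Proof.* Let $\mathbf X$ be optimal in (2). Put $\mathbf H=[\mathbf h_d]=\kappa\sqrt{D/\Lambda}\,\mathbf X$ and $\mu=\min\{L,1/(2\eta K)\}$. Start at the origin, and give each client of server $d$ the loss
$$
F_i(\mathbf y,z,z')=\frac L2\|\mathbf y\|^2-\langle\mathbf h_d,\mathbf y\rangle+\frac\mu2\Big(z-\sqrt{2\Delta/\mu}\Big)^2+\frac L2z'^2 .
$$
Add independent Gaussian noise of variance $\sigma^2$ to the last gradient coordinate. Assumption 1 holds, and the three blocks contribute additively to $\mathcal E$.

The squared gradient in $z$ at iteration $k$ is $2\mu\Delta(1-\eta\mu)^{2k}\ge\mu\Delta/2$. This proves the case $\eta LK<1$ and gives the first term of (8).

Suppose now that $\eta LK\ge1$. Mixing preserves the mean $\bar z'_k$ of the last coordinate. For $k\ge K/2$,
$$
L^2\mathbb E[(\bar z_k')^2]=\frac{\eta L\sigma^2}{C}\cdot\frac{1-(1-\eta L)^{2k}}{2-\eta L}\ge\frac{\eta L\sigma^2}{4C}.
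$$
At least a third of the indices satisfy $k\ge K/2$, so Jensen's inequality gives the second term.

The clients of a server share the same $\mathbf y$. Collect these vectors in $\mathbf Y_k$, and put $n=\tau\lfloor\Lambda/2\rfloor\ge\tau\Lambda/4$. Unrolling $n$ iterations gives
$$
\mathbf Y_{k+n}=(1-\eta L)^n\mathbf Y_k\mathbf Q+\eta\sum_{j=0}^{n-1}(1-\eta L)^j\mathbf H\mathbf Q_j ,
$$
where $\mathbf Q$ and each $\mathbf Q_j$ are products of at most $\Lambda/2$ mixing matrices. Lemma 1 shows that $\langle\mathbf H,\mathbf H\mathbf Q_j\rangle\ge\|\mathbf H\|^2/2$. Taking the inner product with $\mathbf H/\|\mathbf H\|$ yields
$$
\|\mathbf Y_{k+n}\|+\|\mathbf Y_k\|\ge\frac{1-(1-\eta L)^n}{2L}\|\mathbf H\|\ge\frac{\kappa\sqrt D}{4L}\min\{1,\eta Ln\}.
$$
Square this inequality and sum over the $K-n\ge K/2$ indices $k<K-n$. It follows that
$$
\frac{L^2}{KD}\sum_{k<K}\|\mathbf Y_k\|^2\ge\frac{\kappa^2}{128}\min\{1,\eta Ln\}^2,
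$$
which gives the third term. ∎

**Theorem 4.** *Define*
$$
\Gamma_K\triangleq\sqrt{\frac{L\Delta\sigma^2}{CK}}+\Big(\frac{L\Delta\kappa\tau\Lambda}K\Big)^{2/3}.
$$
*Suppose that $\Lambda\ge2$, $K\ge\tau\Lambda$, $\sigma^2\le\tau\Lambda\kappa^2$, and $0<\Gamma_K\le\min\{L\Delta,\kappa^2\}$. Then*
$$
\inf_{\text{schedules},\ 0<\eta\le1/L}\ \ \sup_{\text{problems}}\ \mathcal E=\Theta(\Gamma_K),
$$
*where the supremum is over problems of any dimension that satisfy Assumption 1.*

*Proof.* In Lemma 7, choose
$$
\eta=\min\Big\{\frac1{17LN},\ \sqrt{\frac{C\Delta}{L\sigma^2K}},\ \Big(\frac{\Delta}{L^2\tau^2\Lambda^2\kappa^2K}\Big)^{1/3}\Big\}.
$$
This gives $\mathcal E=\mathcal O(\Gamma_K+L\Delta\tau\Lambda/K)$. The condition $\Gamma_K\le\kappa^2$ implies $L\Delta\tau\Lambda/K\le\kappa^2$, and hence $L\Delta\tau\Lambda/K\le\Gamma_K$.

Conversely, Lemma 8 gives $\mathcal E=\Omega(\min\{L\Delta,\kappa^2\})$ if $\eta LK<1$ or $\eta L\tau\Lambda\ge4$. In the remaining case, minimizing (8) over $\eta$ gives $\Omega(\Gamma_K)$. ∎

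**Remark 4. (Cost of non-IID data)** With the best schedule, heterogeneity costs $\Theta(L\Delta\kappa\tau\Lambda\,\varepsilon^{-3/2})$ iterations to reach a small error $\varepsilon$. For a fixed symmetric matrix, the proof of Lemma 8 applies with a second eigenvector in place of $\mathbf X$ and with $\Lambda_1$ in place of $\Lambda$. Time variation thus reduces this cost by a factor of order $D$ on rings and $\sqrt D$ on grids, without additional messages or storage.

## VI. Conclusions

We determined, up to universal constants, the fastest time-varying nonnegative doubly stochastic mixing on every network. Its consensus time is the value of an SDP, and deterministic pairwise swaps and averages attain it. The same value governs the best training rate of SD-FEEL.

Several limitations remain. The constant $C_0$ is large, and the schedule is built offline by an existence argument. The clusters are assumed to have equal weights. For the trigger-based protocol with unsplit models, the bounds of Theorem 2 differ by a factor of order $\nu T_{\max}/T_{\min}$, and we have not closed this gap.

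## Appendix

We prove Lemma 5. The first step is a version of the scheduling theorem of [24], [25] in which every wait is bounded. We include a proof because we need a bound on the occupancy of vertices of arbitrary degree. A *route* is a sequence of distinct objects called cells, and each entry of a route is a *visit*.

**Lemma 9.** *There is a universal integer $B$ with the following property. Suppose each of finitely many routes has at most $h$ cells, and each cell lies on at most $h$ routes. Then the visits can be given integer times in $[0,4h]$ so that:*

- *along each route, the time increases by 1, 2, or 3 from one visit to the next;*
- *each cell receives at most $B$ visits in any seven consecutive time steps.*

*Proof.* Fix a large universal integer $A\ge49$ and put $B=2A$. Initially, give visit $i=0,1,\dots$ of each route the time $2i$. If $h\le A$, this already suffices.

Otherwise, put $a_0=h$ and $a_{j+1}=\sqrt{a_j}$. We perform one stage for each $a_j>A$, allowing real times. Before stage $j$, every cell will have at most $\rho_ja_j$ visits in any closed interval of length $a_j$, where
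$$
\rho_0=1,\qquad\rho_{j+1}=\rho_j(1+a_j^{-1/6}).
$$
This holds for $j=0$. In reverse order, the scales of the stages exceed $A,A^2,A^4,\dots$. For large $A$ we thus have $\rho_j\le2$ and $\sum_j2/a_j\le1$, with the sum taken over the stages.

Consider one stage, and write $a=a_j$, $a'=\sqrt a$, $\rho=\rho_j$, and $m=\lceil a^2\rceil$. For each route, draw independent uniform phases $U_0,U_1,\dots\in\mathbb R/\mathbb Z$. For visit $i=lm+s$, with $0\le s<m$, define
$$
\omega_i=U_l+\frac sm\{U_{l+1}-U_l\},
$$
where $\{\cdot\}$ is the representative in $[0,1)$. Delay this visit by $2a\,{\rm dist}(\omega_i,\mathbb Z)$. The difference $U_{l+1}-U_l$ is independent of $U_l$, so each delay is uniform on $[0,a]$. Consecutive delays on a route differ by at most $2/a$.

Fix a cell and an interval $I$. The expected number of its visits that fall in $I$ after the delays is
$$
\frac1a\int_I\#\{\text{visits with old time in }[s-a,s]\}\,ds\le\rho|I| .
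$$
These visits belong to different routes, so their delays are independent. For each cell and integer $n$, declare a bad event if $[n,n+a'+1]$ receives more than $\rho a'(1+a^{-1/6})$ visits of that cell. For large $A$, this threshold is at least $\rho(a'+1)(1+\frac12a^{-1/6})$. Chernoff's inequality bounds the probability by $\exp(-a^{1/6}/12)$.

The event involves only visits with old times in $[n-a,n+a'+1]$. There are at most $4a$ of them, so it depends on at most $8a$ phases. Each phase affects at most $3a^2$ visits, and each visit is involved in at most $2a$ events. Each event thus has at most $48a^4$ neighbors, and only finitely many events are nonempty. For large $A$, the local lemma gives an outcome with no bad event. Every interval of length $a'$ lies in one of the tested intervals, so the invariant holds at the next scale.

At the end, the scale lies in $(\sqrt A,A]$. Each cell then has at most $2A$ visits in any interval of length $7$. Consecutive times on a route differ by a number in $[1,3]$, and all times are at most $2h+\sum_ja_j\le4h$. Rounding the times down completes the proof. ∎

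*Proof of Lemma 5.* We group the servers into cells of constant size and use the servers of a cell as its buffer.

*1) Cells and routes.* Put $b=B+2$. Choose a maximal collection of disjoint connected sets of exactly $b$ servers, and call them *large cells*. Call the components of the remaining graph *small cells*. By maximality, a small cell has fewer than $b$ servers. No two small cells are adjacent.

A path of $\Pi$ from $u$ to $v$ induces a walk on the cells. Erasing its loops gives a route $Z_0,\dots,Z_\ell$ with $u\in Z_0$ and $v\in Z_\ell$, in which consecutive cells are adjacent. Each cell lies on at most $bh$ routes.

A cell contains endpoints of at most $b$ paths. Greedy coloring therefore divides $\Pi$ into at most $2b$ batches such that, within a batch, each cell contains endpoints of at most one path. Averaging operations on disjoint pairs commute, so we may treat the batches one after another.

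Fix a batch and call its endpoints *reserved*. Each large cell has at least $B$ unreserved servers. Apply Lemma 9 with parameter $bh$, and let $t_0<\dots<t_\ell$ be the times on a route.

*2) Moving the models.* Regard the models as tokens. A remote swap exchanges the positions of two tokens. A remote average changes two values and no positions. For the path from $u$ to $v$, call the token that starts at $u$ its *mover*. At step $t_i$, proceed as follows.

- If $0<i<\ell$ and $Z_i$ is large, swap the mover into an unreserved server of $Z_i$ that holds no unfinished mover.
- If $i=\ell$, average the mover with the token at $v$. The mover is then finished.
- Otherwise, do nothing.

The token at $v$ is never displaced, and an unfinished mover is displaced only by its own operations. Two consecutive cells cannot both be small. Hence, before an operation with index $i\ge1$, the mover is in $Z_{i-1}$ or $Z_{i-2}$. The operation can be performed inside the connected set $Z_{i-2}\cup Z_{i-1}\cup Z_i$, omitting negative indices. It takes at most $6b$ pairwise rounds. If $\ell=0$, the operation takes place inside $Z_0$.

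The required free server always exists. A mover that enters $Z_j$ leaves it or finishes by step $t_j+6$. During step $t$, every unfinished mover on an unreserved server of a cell therefore has a visit to that cell in $[t-6,t]$. The arriving mover has such a visit too. By Lemma 9, at most $B-1$ unreserved servers are occupied by the others.

*3) Parallel execution.* An operation at step $t$ uses at most three cells, each visited by its route in $[t-6,t]$. Each cell is thus used by at most $B$ operations of that step. Greedy coloring divides these operations into at most $3B$ groups, each consisting of operations on disjoint cells. We execute the groups in sequence and the operations of a group in parallel. Every resulting round acts on a matching of $\mathcal G$.

*4) Restoring the positions.* After the last step, repeat all remote swaps in reverse order and omit the averages. Every token returns to its original server. The only changes in value are the prescribed averages.

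Over all batches, the number of rounds is at most
$$
2b\cdot2\cdot(4bh+1)\cdot3B\cdot6b=\mathcal O(h).\qquad∎
$$
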